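# LIPSCHITZ RIGIDITY OF SUBDIFFERENTIAL GRAPHS IN SEPARABLE NON-HILBERTIAN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

On every separable Banach space which is not isomorphic to a Hilbert space, we construct a convex $C^1$ function whose subdifferential graph is rigid. Every Lipschitz homotopy in the graph which starts from the inclusion of an open subset is stationary, and every bi-Lipschitz bijection between open subsets of the graph is the identity. Yet at every point the second-order difference quotients of the function Mosco converge to a closed, densely defined quadratic form. The gradient can moreover be given any modulus of continuity weaker than the Lipschitz one.

## 1. INTRODUCTION

The theory of generalised second derivatives of convex functions has a geometric origin. If $f$ is a lower semicontinuous proper convex function on a Hilbert space, then by Minty's theorem [**11**] the map $(x,x^*)\mapsto x+x^*$ is a bi-Lipschitz bijection of $\operatorname{Graph}\partial f$ onto the space. In finite dimensions, Rockafellar [**13**] accordingly treated this graph as a Lipschitzian manifold. He related its tangent spaces to the quadratic epi-limits of the quotients

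$$\Delta_t f(h):=\frac{1}{t^2}\{f(x+th)-f(x)-t\langle x^*,h\rangle\},\qquad x^*\in\partial f(x).$$

The Hilbert space theory was developed by Kato [**8**] and by Borwein and Noll [**4**].

Do [**5**] and Ndoutoume and Théra [**12**] carried these derivatives to reflexive Banach spaces. In [**12**] the manifold structure is bypassed. A generalised second derivative is recognised from the convergence of the sets $(\operatorname{Graph}\partial f-(x,x^*))/t$ to a linear subspace [**12**, Theorem 3.1], and the reduction to a function with Lipschitz gradient is made only in Hilbert space [**12**, Corollary 3.5]. One may hope to improve this theory by recovering some form of the manifold structure, at least when there is a tangent space at every point.

It is classical that resolvents need not be Lipschitz outside Hilbert space. Indeed, by [**9**] and [**10**], a reflexive space not isomorphic to a Hilbert space has a closed subspace which is not a Lipschitz retract. This says nothing about the graph itself, since the subdifferential of the indicator function of a subspace has a linear graph. The recent work of Wang [**14**] concerns a different question, the existence of points of second-order differentiability.

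We show that the graph can fail to have any Lipschitz motion at all. On every separable Banach space not isomorphic to a Hilbert space, Theorem 4.1 provides a convex $C^1$ function for which $G=\operatorname{Graph}\partial f$ has these two properties:

(a) a Lipschitz homotopy in $G$ which starts from the inclusion of an open subset of $G$ moves no point;

(b) a bi-Lipschitz bijection between open subsets of $G$ moves no point.

Thus $G$ is homeomorphic to the space, but no nonempty open part of it is Lipschitz contractible in $G$, and its germs at distinct points are pairwise inequivalent. The cause is not a lack of smoothness or of Lipschitz curves. At every point the quotients $\Delta_tf$ Mosco converge to a closed quadratic form. The gradient may have modulus $O(t\log(1/t))$ near $0$, and bi-Lipschitz copies of every $\mathbb R^k$ pass through every point of $G$. We have not found this rigidity in the literature.

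The proof uses several known ideas. We start from the complemented subspace theorem [**10**] and dualise it by traces, in the spirit of [**7**]. We linearise Lipschitz maps by averaging, as in [**9**], and we use the weak continuity of Jacobians (see [**3**]). Producing rigidity by inserting different obstructions at a dense set of places is an old topological device [**6**]. The new step is to combine two obstructions whose scales are ordered in opposite ways, so that every motion meets one of them. The remaining sections are:

2. A null Lagrangian attached to badly complemented subspaces;
3. Convex functions whose graphs resist deformation;
4. Rigid graphs and generalised second derivatives;
5. Application to state systems.

Throughout, $X$ is a real Banach space, called *Hilbertian* if it is isomorphic to a Hilbert space. We write $B(a,r)$ for a closed ball and $B_E$ for the closed unit ball of a space $E$. Products carry the sum norm, and open subsets of a graph are relatively open. For a $C^1$ function $g$ we put

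$$\rho_g(x,x'):=\|x-x'\|+\|\nabla g(x)-\nabla g(x')\|.$$

This metric induces the norm topology, and $(X,\rho_g)$ is isometric to the graph of $\nabla g$. We fix a nondecreasing function

$$\omega\colon[0,\infty)\to[0,1]\quad\text{with}\quad \omega(t)/t\to\infty\ \text{ as } t\downarrow0. \tag{1.1}$$

A *closed quadratic form* is a lower semicontinuous function $q\colon X\to[0,+\infty]$ whose domain is a linear subspace, on which $q$ comes from a symmetric bilinear form. The quotients $\Delta_tf$ *Mosco converge* to $q$ if the following holds for all $t_k\downarrow0$ and all $h$: we have $\liminf\Delta_{t_k}f(h_k)\geqslant q(h)$ whenever $h_k\to h$ weakly, and $\limsup\Delta_{t_k}f(h_k)\leqslant q(h)$ for some sequence $h_k\to h$ in norm.

## 2. A NULL LAGRANGIAN ATTACHED TO BADLY COMPLEMENTED SUBSPACES

In this section and the next, $X$ is not Hilbertian. We use the theorem of Lindenstrauss and Tzafriri in its local form ([**10**], [**1**, Section 12.4]): *if all finite dimensional subspaces of a Banach space are ranges of projections with a common bound on their norms, then the space is Hilbertian.* By compactness, a non-Hilbertian space therefore contains finite dimensional subspaces $P\subset E$ for which the least norm of a projection of $E$ onto $P$ is as large as we please.

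LEMMA 2.1. *Let $F\subset X$ and $F'\subset X^*$ be finite dimensional subspaces, and let $0<\nu<1$. There exist finite dimensional subspaces $P\subset E\subset X$ annihilated by $F'$, finitely many vectors $y_k\in P$ and $x_k,v_\xi\in E$, and finitely many functionals $\alpha_k$, $\varphi_k$ and $\xi\in\Xi$ of norm at most one which vanish on $F$, such that:*

(i) *$\Xi$ is linearly independent and vanishes on $P$;*

(ii) *$\sum\alpha_k(y_k)=1$, $\ \sum\|y_k\|\leqslant6$ and $\sum\|x_k\|\leqslant\nu$;*

(iii) *$\sum y_k\otimes\alpha_k=\sum x_k\otimes\varphi_k+\sum_{\xi\in\Xi}v_\xi\otimes\xi$.*

PROOF: Choose finitely many norm one functionals which norm $F$ within a factor $2$. Let $X'$ be the joint kernel of these and of $F'$. For $e\in F$ and $x\in X'$ we have $\|e\|\leqslant2\|e+x\|$, hence $\|x\|\leqslant3\|e+x\|$. So every functional on a subspace of $X'$ has an extension to $X$ which vanishes on $F$ and whose norm is at most three times as large.

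Put $\lambda=3/\nu$. Since $X'$ is not Hilbertian, it contains finite dimensional subspaces $P\subset E$ with no projection of $E$ onto $P$ of norm at most $2\lambda$. The compact convex symmetric set

$$\mathcal K=\{T|_P+R:\ T\in L(E,P),\ \|T\|\leqslant\lambda,\ R\in L(P,P),\ \|R\|\leqslant1/2\}$$

does not contain the identity $I$, for otherwise $(T|_P)^{-1}T$ would be such a projection. Hence some linear functional $\Lambda$ on $L(P,P)$ satisfies $\Lambda(I)=1$ and $\Lambda\leqslant1$ on $\mathcal K$. It has norm at most $2$, and the functional $T\mapsto\Lambda(T|_P)$ has norm at most $1/\lambda$ on $L(E,P)$.

The unit ball of $L(E,P)^*$ is the convex hull of the functionals $T\mapsto\varphi(Tx)$ with $\|x\|,\|\varphi\|\leqslant1$, and similarly for $L(P,P)^*$. We can therefore write

$$\Lambda(R)=\sum\alpha_k(Ry_k),\qquad\Lambda(T|_P)=\sum\varphi_k(Tx_k),$$

with $\alpha_k,\varphi_k\in P^*$ of norm at most $1/3$, and with (ii). The tensors $\sum y_k\otimes\alpha_k$ and $\sum x_k\otimes\varphi_k$ coincide in $E\otimes P^*$. Extend the functionals to $X$ as above. The difference of the two tensors then belongs to $E\otimes(P+F)^\perp$, which gives (i) and (iii). ∎

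We call such a system a *block*. Given $F$, $\nu$ and $\ell\in B_{X^*}$, we construct two blocks, indexed by $i=1,2$. For the first, use $F$ and $F'=\mathbb R\ell$. For the second, enlarge $F$ by $E_1$ and by vectors biorthogonal to $\Xi_1$, and enlarge $F'$ by all functionals of the first block. Then:

- the functionals of each block vanish on $F$ and on the space $E_i$ of the other block;
- $\ell$ vanishes on $E_1+E_2$;
- $\Xi:=\Xi_1\cup\Xi_2$ is a disjoint union and is linearly independent.

From now on $P:=P_1+P_2$, equipped with a Lebesgue measure. Let $W\subset X^*$ be spanned by $\ell$ and the functionals of both blocks. Let $A\colon X\to W^*$ be the evaluation map, so that $\|A\|\leqslant1$. We regard the elements of $W$ as functionals on $W^*$. For a linear map $D\colon P\to W^*$ define

$$N(D):=\sum_{k,m}\Big[\alpha^1_k(Dy^1_k)\,\alpha^2_m(Dy^2_m)-\alpha^1_k(Dy^2_m)\,\alpha^2_m(Dy^1_k)\Big]. \tag{2.1}$$

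Then $N(A|_P)=1$. The next lemma shows that a condition on just one of the blocks makes $N$ small.

LEMMA 2.2. *Suppose that, for $i=1$ or for $i=2$, the map $D$ has a linear extension $\widetilde D\colon P+E_i\to W^*$ with $\|\widetilde D\|\leqslant b$ and $\|\xi\circ\widetilde D\|\leqslant\mu$ for all $\xi\in\Xi_i$. Then*

$$|N(D)|\leqslant12b^2\nu+12b\mu\sum_{\xi\in\Xi}\|v_\xi\|.$$

PROOF: By symmetry let $i=1$. For $x\in P+E_1$ put

$$Tx:=\sum_m\Big[\alpha^2_m(Dy^2_m)\,\widetilde Dx-\alpha^2_m(\widetilde Dx)\,Dy^2_m\Big].$$

Then $\|T\|\leqslant12b^2$, and $\|\xi\circ T\|\leqslant12b\mu$ for $\xi\in\Xi_1$. By Lemma 2.1(iii),

$$N(D)=\sum_k\alpha_k^1(Ty_k^1)=\sum_k\varphi^1_k(Tx^1_k)+\sum_{\xi\in\Xi_1}\xi(Tv_\xi),$$

and the estimate follows. ∎

LEMMA 2.3. *Let $b\geqslant1$ and $r,d>0$. There is $\kappa\in(0,d)$ such that no $b$-Lipschitz map $u\colon P\to W^*$ has both of the following properties:*

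(i) *$u(x)=Ax$ for $\|x\|\geqslant r$, and $\max_P\|u-A\|=d$;*

(ii) *the set where $\|u(x)-Ax\|>\kappa$ and $N(Du(x))>1/2$ has measure at most $\kappa$.*

PROOF: Otherwise there are such maps $u_n$ for numbers $\kappa_n\to0$. We may assume that they converge uniformly to a Lipschitz map $u$ satisfying (i). Then $Du_n\to Du$ weak\* in $L^\infty$. For real Lipschitz functions $p,q$ and vectors $y,y'$ one has, as distributions,

$$\partial_yp\,\partial_{y'}q-\partial_{y'}p\,\partial_yq=\partial_y(p\,\partial_{y'}q)-\partial_{y'}(p\,\partial_yq). \tag{2.2}$$

Every term of $N(Du_n)$ has this form. Hence the bounded sequence $N(Du_n)$ converges weak\* to $N(Du)$.

Let $\Omega$ be the nonempty bounded open set where $u\neq A$. Integrating over compact subsets of $\Omega$ and using (ii), we find $N(Du)\leqslant1/2$ almost everywhere on $\Omega$. Almost everywhere outside $\Omega$ we have $Du=A|_P$, and so $N(Du)=1$. Consequently $\int_P(N(Du)-1)<0$.

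On the other hand, (2.2) exhibits $N(Du)-N(A|_P)$ as the divergence of a compactly supported field. Its integral is therefore zero, a contradiction. ∎

## 3. CONVEX FUNCTIONS WHOSE GRAPHS RESIST DEFORMATION

DEFINITION 3.1: A *deformation* of $B(a,2r)$ is a continuous map $(x,t)\mapsto H_t(x)$ from $B(a,2r)\times[0,1]$ to $X$ such that $H_t(x)=x$ whenever $t=0$ or $\|x-a\|\geqslant r$.

PROPOSITION 3.1. *Let $X$ be non-Hilbertian. Let $a\in X$, $\ell\in B_{X^*}$, $r,\varepsilon\in(0,1]$ and $L\geqslant1$, and let $F\subset X$ be a finite dimensional subspace. There exist $\eta>0$ and a convex function $g$ on $X$ with these properties:*

(i) *$g$ is a $C^\infty$ function of finitely many continuous linear functionals, $\nabla^2g$ is bounded, $g(a)=0$ and $\nabla g(a)=0$;*

(ii) *$\|\nabla g(x)-\nabla g(x')\|\leqslant\varepsilon\big(\|x-x'\|+\omega(\|x-x'\|)\big)$ for all $x,x'$;*

(iii) *$\|\nabla^2g(x)h\|\leqslant\varepsilon\|h\|$ whenever $h\in F$ or $|\ell(x-a)|\geqslant\varepsilon$;*

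(iv) *$|\ell(H_1(a)-a)|\leqslant\varepsilon$ for every deformation $H$ of $B(a,2r)$ such that*

$$\rho_g(H_tx,H_tx')\leqslant L\rho_g(x,x')+\eta\quad\text{for all }x,x',t. \tag{3.1}$$

The function will have large curvature in the directions detected by $\Xi$, except in very thin layers along $P$. We cut a ball of $P$ into cells. From one cell to the next, the layers of the first block become much thinner and those of the second become much thicker. When a point changes cell, one of its two layers is thus sent to a place where the corresponding layer is negligible. Lemma 2.2 will apply there.

PROOF: We may take $a=0$.

*Step 1. The function.* Put $b=2L$ and $\nu=1/(48b^2)$, and take the two blocks of Section 2. Choose vectors $e_\xi\in X$ biorthogonal to $\Xi$. Choose $M$ so large that

$$\mu:=\frac bM\max_\xi\|e_\xi\|\quad\text{satisfies}\quad12b\mu\sum_\xi\|v_\xi\|\leqslant\frac14.$$

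With these values, the bound in Lemma 2.2 is at most $1/2$.

Let $p$ be the composition of $A$ with a positive definite quadratic form on $W^*$. Scale it so that $\|\nabla^2p\|\leqslant\varepsilon/2$, and choose $c\in(0,\varepsilon/4]$ with

$$\langle\nabla^2p\,h,h\rangle\geqslant2c\|Ah\|^2\qquad(h\in X).$$

Choose $\gamma\in(0,1]$ with $M\gamma\operatorname{card}\Xi\leqslant c$. Take a smooth compactly supported function $\beta$ on $\mathbb R$ such that

$$\beta(v)=v^2/2\ \text{ for }|v|\leqslant1,\qquad-\gamma\leqslant\beta''\leqslant1.$$

To obtain one, start from a smooth function which equals $v^2/2$ on $[-1,1]$ and whose second derivative lies in $[0,1]$ and vanishes outside $[-2,2]$. Then multiply it by a sufficiently dilated cut-off function. Let $\zeta\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\varepsilon/2,\varepsilon/2]$ and supported in $(-\varepsilon,\varepsilon)$.

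Let $\delta\in(0,\varepsilon/2]$; it will be fixed in Step 2. Let $\kappa$ be given by Lemma 2.3 for $b$, $r$ and $d=\delta/2$. By inner regularity of the image measure, there are disjoint nonempty compact sets $K_1,\dots,K_J\subset A(rB_P)$, of diameter less than $\kappa/2$, such that

$$\{x\in rB_P:\ Ax\notin K_1\cup\dots\cup K_J\}\ \text{ has measure at most }\kappa. \tag{3.2}$$

Choose open neighbourhoods $O_j$ of $K_j$ in $W^*$ with disjoint closures and diameters at most $\kappa$. Since $\ell$ vanishes on $P$, we have $|\ell|<\varepsilon/2$ on each $O_j$. Let $\chi_j\colon W^*\to[0,1]$ be smooth, supported in $O_j$ and equal to $1$ near $K_j$.

For a last parameter $s\in(0,1)$, put

$$\tau_{1j}=s^j,\qquad\tau_{2j}=s^{J+1-j},\qquad\eta=s^{J+1},$$

and define

$$g(x):=p(x)+M\sum_{i=1}^2\sum_{\xi\in\Xi_i}\Big[\delta^2\beta\Big(\frac{\xi(x)}\delta\Big)\zeta(\ell(x))-\sum_{j=1}^J\tau_{ij}^2\,\beta\Big(\frac{\xi(x)}{\tau_{ij}}\Big)\chi_j(Ax)\Big]. \tag{3.3}$$

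Property (i) is clear.

*Step 2. Convexity and properties* (ii) *and* (iii). For $\xi\in\Xi_i$ set

$$m_\xi=\delta\beta'(\xi/\delta)\,\zeta(\ell)-\sum_j\tau_{ij}\beta'(\xi/\tau_{ij})\,\chi_j\circ A,\qquad n_\xi=\beta''(\xi/\delta)\,\zeta(\ell)-\sum_j\beta''(\xi/\tau_{ij})\,\chi_j\circ A.$$

Differentiating (3.3) gives

$$\nabla g=\nabla p+M\sum_\xi m_\xi\,\xi+R,\qquad\nabla^2g=\nabla^2p+M\sum_\xi n_\xi\,\xi\otimes\xi+R', \tag{3.4}$$

where $R$ and $R'$ collect the terms in which a derivative falls on $\zeta$ or on some $\chi_j$. Each term of $\nabla g-\nabla p$, of the derivative of $R$, and of $R'$ carries a factor $\delta$ or $\tau_{ij}$. Therefore

$$\sup\|\nabla g-\nabla p\|\leqslant\sigma,\qquad\operatorname{Lip}R\leqslant\sigma,\qquad|\langle R'h,k\rangle|\leqslant\sigma\|Ah\|\|Ak\|,$$

with $\sigma=C_1\delta+C_2s$. Here $C_1$ does not depend on $\delta$, the cells or $s$, and $C_2$ does not depend on $s$.

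Put $C_3=1+2M\operatorname{card}\Xi$. By (1.1) there is $t_0>0$ with $C_3t\leqslant\varepsilon\omega(t)$ for $t\leqslant t_0$. Let $\sigma_0=\min\{c,\varepsilon\omega(t_0)/2\}$. Now fix $\delta$ so that $C_1\delta\leqslant\sigma_0/2$, and then fix the cells. We consider only values of $s$ so small that $\sigma\leqslant\sigma_0$ and $s\operatorname{supp}\beta\subset[-\delta,\delta]$.

At any point, at most one term of the sum in $n_\xi$ is nonzero. If there is one, then $\beta''(\xi/\delta)\zeta(\ell)=1$ at that point. Hence $-\gamma\leqslant n_\xi\leqslant2$ everywhere, and (3.4) gives

$$\langle\nabla^2g(x)h,h\rangle\geqslant(2c-c-\sigma)\|Ah\|^2\geqslant0.$$

So $g$ is convex.

The map $\nabla g-\nabla p$ is $C_3$-Lipschitz. Its increment over a distance $t$ is thus at most $\min\{C_3t,2\sigma\}\leqslant\varepsilon\omega(t)$, which proves (ii). If $h\in F$, all the $\xi(h)$ vanish. If $|\ell(x)|\geqslant\varepsilon$, all the $n_\xi(x)$ vanish. In both cases (3.4) gives (iii).

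*Step 3. A limit map.* We claim that (iv) holds for all sufficiently small $s$. Suppose that it fails along a sequence $s\to0$. For the corresponding deformations, the number

$$\max_{x\in rB_P}\|AH_tx-Ax\|$$

depends continuously on $t$, vanishes at $t=0$ and exceeds $\varepsilon$ at $t=1$. Choose a time at which it equals $\delta/2$. Denote the map at that time by $H^s$, and put $u_s=AH^s$.

Since $\beta(0)=\beta'(0)=0$, we have $\nabla g=\nabla p$ on $P$. For any two points $x,x'$ of $B(0,2r)$ at which $\nabla g=\nabla p$, inequality (3.1) yields

$$\rho_g(H^sx,H^sx')\leqslant b\|x-x'\|+\eta. \tag{3.5}$$

As $\eta\to0$, a subsequence of $(u_s)$ converges uniformly on $2rB_P$ to a $b$-Lipschitz map $u$. Extended by $A$ to the rest of $P$, it is still $b$-Lipschitz and satisfies Lemma 2.3(i).

In view of (3.2), we shall contradict that lemma if we prove

$$|N(Du(x_0))|\leqslant1/2 \tag{3.6}$$

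at every Lebesgue point $x_0$ of $Du$ such that $\|u(x_0)-Ax_0\|>\kappa$ and $Ax_0\in K_j$ for some $j$.

*Step 4. Choosing the block.* Fix such $x_0$ and $j$. The point $u(x_0)$ is outside the closure of $O_j$. So it has a neighbourhood $O\subset B(Ax_0,\delta)$ which misses $O_j$ and meets at most one other set $O_{j'}$. Take $i=1$ if there is such an index $j'>j$, and $i=2$ otherwise. With $\tau=\tau_{ij}$ we then have

$$\eta\leqslant s\tau,\qquad\text{and}\qquad\tau_{ij'}\leqslant s\tau\ \text{ if }j'\text{ exists}. \tag{3.7}$$

Let $Z=P+E_i$. Let $\Omega_0$ be a small open ball about $x_0$ in $P$, and put $\Omega_s=\Omega_0+\tau B_Z$. If $\Omega_0$ and $s$ are small, then $\Omega_s\subset B(0,2r)$ and $\chi_j=1$ near $Ax$ for all $x\in\Omega_s$. At such a point $x$ we also have $|\xi(x)|\leqslant\tau$ for $\xi\in\Xi_i$, while $\ell$ and the other elements of $\Xi$ vanish. It follows that $R(x)=0$ and that every $m_\xi(x)$ is zero. Thus $\nabla g=\nabla p$ on $\Omega_s$, and (3.5) holds there.

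In particular, after shrinking $\Omega_0$, we have $u_s(\Omega_s)\subset O$ for small $s$. So the points $z\in H^s(\Omega_s)$ satisfy $|\ell(z)|\leqslant\delta$ and $|\xi(z)|\leqslant\delta$. By (3.7),

$$|m_\xi(z)-\xi(z)|\leqslant s\tau\sup|\beta'|\qquad(\xi\in\Xi_i).$$

The map $\nabla p+R$ is $1$-Lipschitz. Evaluating the first formula of (3.4) at $e_\xi$, we therefore get

$$M|m_\xi(z)-m_\xi(z')|\leqslant\|e_\xi\|\,\rho_g(z,z').$$

Together with (3.5) and (3.7), this shows that for $x,x'\in\Omega_s$ and $\xi\in\Xi_i$,

$$\begin{aligned}\|u_s(x)-u_s(x')\|&\leqslant b\|x-x'\|+s\tau,\\ |\xi(u_s(x)-u_s(x'))|&\leqslant\mu\|x-x'\|+C_4s\tau,\end{aligned} \tag{3.8}$$

where $C_4$ does not depend on $s$.

*Step 5. Linearisation.* Let $\vartheta$ be a smooth probability density on $P$ with compact support in $\Omega_0$. Define

$$S_s(v):=\frac1\tau\int_P\vartheta(x)\,[u_s(x+\tau v)-u_s(x)]\,dx,\qquad v\in B_Z.$$

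By (3.8), a subsequence converges uniformly to a $b$-Lipschitz map $S$ such that $\xi\circ S$ is $\mu$-Lipschitz for every $\xi\in\Xi_i$. If $y\in P$ and $v,v+y\in B_Z$, then

$$S_s(v+y)-S_s(v)=\int_P\frac{\vartheta(x-\tau y)-\vartheta(x)}\tau\,u_s(x+\tau v)\,dx\ \longrightarrow\ -\int_P(\partial_y\vartheta)\,u=D_\vartheta y,$$

where $D_\vartheta:=\int_P\vartheta\,Du$.

By Rademacher's theorem, $S$ is differentiable at some interior point of $B_Z$. Its derivative there is an extension of $D_\vartheta$ of the kind required in Lemma 2.2. Hence $|N(D_\vartheta)|\leqslant1/2$. Letting $\vartheta$ run through a standard approximate identity at $x_0$, we obtain (3.6). ∎

## 4. RIGID GRAPHS AND GENERALISED SECOND DERIVATIVES

We can now prove the main result.

THEOREM 4.1. *Let $X$ be a separable non-Hilbertian Banach space, and let $\omega$ satisfy* (1.1). *There exist a convex $C^1$ function $f\colon X\to\mathbb R$ and a dense linear subspace $X_0\subset X$ such that, with $G=\operatorname{Graph}\partial f$:*

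(i) *$\|\nabla f(x)-\nabla f(x')\|\leqslant\|x-x'\|+\omega(\|x-x'\|)$ for all $x,x'$;*

(ii) *$\nabla f$ is Lipschitz on every translate of every finite dimensional subspace of $X_0$;*

(iii) *at every $x\in X$, the quotients $\Delta_tf$ Mosco converge to a closed quadratic form $q_x$ whose domain contains $X_0$;*

(iv) *if $U\subset G$ is open and $\Gamma\colon U\times[0,1]\to G$ is Lipschitz with $\Gamma(w,0)=w$ for all $w$, then $\Gamma(w,t)=w$ for all $w$ and $t$;*

(v) *every bi-Lipschitz bijection between open subsets of $G$ is the identity.*

PROOF: *Construction.* Take a countable dense set $\mathcal D\subset X$ and a countable set $\mathcal D^*\subset B_{X^*}$ which separates points. Let $(a_n,\ell_n,r_n)$ list every element of $\mathcal D\times\mathcal D^*\times\{1,1/2,1/3,\dots\}$ infinitely often.

Suppose that $g_m$, $F_m$ and $\theta_m>0$ have been chosen for $m<n$, with $F_0=\{0\}$. Put

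$$c_n=2+\operatorname{Lip}\nabla(g_1+\dots+g_{n-1}),\qquad L_n=nc_n^3.$$

Let $Y_n$ be the joint kernel of the finitely many functionals on which $g_1,\dots,g_{n-1}$ depend. Choose a finite dimensional subspace $F_n$, containing $F_{n-1}$ and $a_n$, such that

$$\text{for each }k\in X\text{ there is }k'\in F_n\text{ with }k'-k\in Y_n\text{ and }\|k'\|\leqslant2\|k\|. \tag{4.1}$$

This is possible because the unit ball of $X/Y_n$ lies in the convex hull of finitely many vectors of norm less than $2$, and these can be lifted.

Apply Proposition 3.1 to $a_n,\ell_n,r_n,L_n,F_n$ and a number $\varepsilon_n\leqslant4^{-n}$. It gives $g_n$ and $\eta_n$, and we put $\theta_n=\eta_n/L_n$. By parts (i) and (ii) of that proposition, we can choose $\varepsilon_n$ so small that

$$|g_n|+\|\nabla g_n\|\leqslant2^{-n}\min\{1,\theta_1,\dots,\theta_{n-1}\}\quad\text{on }nB_X.$$

Then $f:=\sum g_n$ is convex and $C^1$, and it satisfies (i). Put $X_0=\bigcup F_n$. For $m\geqslant n$ the map $\nabla g_m$ is $\varepsilon_m$-Lipschitz on every translate of $F_n$, which gives (ii).

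*Proof of* (iii). Set

$$q_x(h):=\frac12\sum_n\langle\nabla^2g_n(x)h,h\rangle.$$

As a sum of nonnegative continuous quadratic forms, $q_x$ is a closed quadratic form. We also have $\Delta_tf=\sum\Delta_tg_n$, with nonnegative terms.

Let $t_k\downarrow0$ and let $h_k\to h$ weakly. Each $g_n$ is a smooth function of finitely many functionals, so $\Delta_{t_k}g_n(h_k)\to\frac12\langle\nabla^2g_n(x)h,h\rangle$. Fatou's lemma gives $\liminf\Delta_{t_k}f(h_k)\geqslant q_x(h)$.

If $h\in F_n$ and $m\geqslant n$, then $\Delta_tg_m(h)\leqslant\varepsilon_m\|h\|^2$ for all $t$. By dominated convergence, $\Delta_tf(h)\to q_x(h)<\infty$ for every $h\in X_0$.

For arbitrary $h$, choose $p_n\in F_n$ tending to $h$ and apply (4.1) to $h-p_n$. We obtain $h_n\in F_n$ with $h_n-h\in Y_n$ and $\|h_n-h\|\leqslant3\|p_n-h\|$. Hence $h_n\to h$ and

$$q_x(h_n)\leqslant q_x(h)+\|h_n\|^2\sum_{m\geqslant n}\varepsilon_m.$$

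A diagonal choice now gives the sequence required for the upper limit.

*A consequence of Proposition* 3.1(iv). On $nB_X$, the gradient of $\sum_{m>n}g_m$ has norm at most $\theta_n/2$. So on this ball

$$\rho_f\leqslant c_n\rho_{g_n}+\theta_n,\qquad\rho_{g_n}\leqslant c_n\rho_f+\theta_n.$$

Let $1\leqslant K\leqslant n/3$. Let $H$ be a deformation of $B(a_n,2r_n)$, with this ball and the range of $H$ contained in $nB_X$. Suppose that

$$\rho_f(H_tx,H_tx')\leqslant Kc_n\big(\rho_f(x,x')+\theta_n\big)\quad\text{for all }x,x',t. \tag{4.2}$$

Then

$$\rho_{g_n}(H_tx,H_tx')\leqslant Kc_n^2\big(c_n\rho_{g_n}(x,x')+2\theta_n\big)+\theta_n\leqslant L_n\rho_{g_n}(x,x')+\eta_n,$$

and consequently

$$|\ell_n(H_1(a_n)-a_n)|\leqslant\varepsilon_n. \tag{4.3}$$

In the rest of the proof we identify $G$ with $(X,\rho_f)$.

*Proof of* (iv). Suppose that $\Gamma$ moves a point. By continuity there are $a\in\mathcal D\cap U$, $t_1\in[0,1]$ and $\ell\in\mathcal D^*$ with $\ell(\Gamma(a,t_1)-a)\neq0$. Choose $r=1/k$ with $B(a,2r)\subset U$, and put

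$$H_t(x):=\Gamma\big(x,\ t\,t_1(1-\|x-a\|/r)_+\big). \tag{4.4}$$

This deformation has bounded range, and the maps $H_t$ are uniformly Lipschitz for $\rho_f$. So (4.2) holds with $K$ independent of $n$. Apply (4.3) along the large indices for which $(a_n,\ell_n,r_n)=(a,\ell,r)$. We get $\ell(\Gamma(a,t_1)-a)=0$, a contradiction.

*Proof of* (v). Let $\Phi\colon U\to U'$ and its inverse be $K_0$-Lipschitz for $\rho_f$, where $K_0\geqslant1$. If $\Phi$ is not the identity, there are $a\in\mathcal D\cap U$ and $\ell\in\mathcal D^*$ such that $a'=\Phi(a)$ satisfies $\ell(a'-a)\neq0$. Choose successively positive numbers $r'$, $r=1/k$ and $r''<r'$ so that:

- $B(a',r')\subset U'$, and $|\ell(\cdot-a)|$ is bounded away from $0$ on this ball;
- $B(a,2r)\subset U$ and $\Phi(B(a,2r))\subset B(a',r')$;
- $\Phi^{-1}(B(a',r''))\subset B(a,r/2)$.

The set $\Phi^{-1}(B(a',r''))$ is a neighbourhood of $a$. Hence some $e\in B_X$ satisfies $\ell(\Phi^{-1}(a'+r''e)-a)\neq0$. The maps

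$$T_t(z):=z+t\,(r''-\|z-a'\|)_+\,e$$

are $2$-Lipschitz for the norm. They map $B(a',r'')$ into itself and fix all other points. So $H_t=\Phi^{-1}T_t\Phi$ is a deformation of $B(a,2r)$ with bounded range, and $\ell(H_1(a)-a)\neq0$.

Let $n$ be large, with $(a_n,\ell_n,r_n)=(a,\ell,r)$. By Proposition 3.1(iii), $\nabla g_n$ is $1$-Lipschitz on $B(a',r')$. Hence $\rho_f(z,z')\leqslant c_n\|z-z'\|+\theta_n$ on that ball, and

$$\rho_f(H_tx,H_tx')\leqslant K_0\big(2c_nK_0\,\rho_f(x,x')+\theta_n\big).$$

Thus (4.2) holds with $K=2K_0^2$, and (4.3) again gives a contradiction. ∎

COROLLARY 4.2. *If in addition $X$ is reflexive, then at every $w\in G$ the sets $(G-w)/t$ converge in the Kuratowski-Painlevé sense, as $t\downarrow0$, to a linear subspace of $X\times X^*$.*

PROOF: These sets are the graphs of $\partial\Delta_tf$. By Attouch's theorem [**2**, Theorem 3.66], Mosco convergence of lower semicontinuous proper convex functions on a reflexive space implies convergence of their subdifferential graphs. The limit is therefore $\operatorname{Graph}\partial q_x$. It is linear, because $h^*\in\partial q_x(h)$ means that $h\in\operatorname{Dom}q_x$ and $\langle h^*,k\rangle=\sum\langle\nabla^2g_n(x)h,k\rangle$ for all $k\in\operatorname{Dom}q_x$. ∎

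COROLLARY 4.3. *For a nonzero separable Banach space $X$, these conditions are equivalent:*

(i) *$X$ is Hilbertian;*

(ii) *for every convex $C^1$ function $f$ on $X$, the inclusion of some open subset of $\operatorname{Graph}\partial f$ starts a nonstationary Lipschitz homotopy in that graph;*

(iii) *for every convex $C^1$ function $f$ on $X$, there is a bi-Lipschitz bijection, other than the identity, between two open subsets of $\operatorname{Graph}\partial f$.*

PROOF: Under (i), Minty's theorem for an equivalent Hilbert norm transfers the translations of $X$ to the graph. This gives (ii) and (iii). The converses follow from Theorem 4.1. ∎

REMARK 4.1. The conclusion of Corollary 4.2 is the geometric condition of [**12**, Theorem 3.1]. Definition 2.1 of [**12**] asks in addition for a Hessian operator defined on the whole of $\operatorname{Dom}q_x$, and Theorem 4.1 does not assert this. The next example has a bounded Hessian everywhere, as in [**12**, Example 3.1], and retains an obstruction at one point.

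EXAMPLE 4.1. *On every non-Hilbertian Banach space, separable or not, there is a convex function $f$, twice Fréchet differentiable at every point, such that no neighbourhood of $(0,\nabla f(0))$ in $\operatorname{Graph}\partial f$ can be contracted to a point by a Lipschitz homotopy in that graph.*

Fix $\ell$ of norm one and $e$ with $\ell(e)=1$. Repeat the construction with $\ell_n=\ell$, $a_n=2^{-n}e$ and $F_n=\{0\}$, omitting (4.1). Let $r_n$ take every value $1/k$ infinitely often.

Fix $x$. For large $n$, its distance from the slab $\{|\ell-2^{-n}|\leqslant\varepsilon_n\}$ is at least $2^{-n-1}$. Use Proposition 3.1(iii) when $\|x'-x\|<2^{-n-1}$, and Proposition 3.1(ii) otherwise. This gives

$$\|\nabla g_n(x')-\nabla g_n(x)\|\leqslant\varepsilon_n(1+2^{n+1})\|x'-x\|\quad\text{for all }x'.$$

The coefficients are summable, so $\nabla f$ is Fréchet differentiable at $x$.

Suppose that a Lipschitz homotopy $\Gamma$ contracts a neighbourhood of $0$ in $(X,\rho_f)$ to a point $z$. Use (4.4) with $a=a_n$, $t_1=1$ and a fixed small $r=1/k$. Then (4.3) gives $|\ell(z)-2^{-n}|\leqslant4^{-n}$ for infinitely many $n$, which is impossible.

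COMMENT 4.1. The regularity in Theorem 4.1 is limited in two ways. First, (i) cannot be replaced by a Lipschitz condition on any ball, since the graph over that ball would be bi-Lipschitz equivalent to the ball.

Second, (iii) cannot be replaced by twice Fréchet differentiability everywhere. In that case the closed sets

$$\{x:\ \|\nabla f(x')-\nabla f(x)\|\leqslant m\|x'-x\|\text{ whenever }\|x'-x\|<1/m\},\qquad m\geqslant1,$$

would cover $X$. By Baire's theorem, $\nabla f$ would be Lipschitz on some ball.

## 5. APPLICATION TO STATE SYSTEMS

The optimality conditions of [**12**, Section 4] rely on Lipschitz dependence of the state on the control. Consider, more generally, the system

$$T(y,y^*)=v,\qquad y^*\in\partial f(y), \tag{5.1}$$

where $T$ is a locally Lipschitz map from $X\times X^*$ to a Banach space $V$. Call (5.1) *Lipschitz stable* at $\overline w\in\operatorname{Graph}\partial f$ if, for all $v$ in a ball about $T\overline w$, it has exactly one solution $S(v)$ in a fixed neighbourhood of $\overline w$, and $S$ is Lipschitz.

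In a Hilbert space, the single choice $T(y,y^*)=y+y^*$ gives a stable system for every $f$ and every $\overline w$. In a separable non-Hilbertian space there is no substitute for it, even if $T$ and $V$ may depend on $f$ and $\overline w$.

THEOREM 5.1. *Let $X$ and $f$ be as in Theorem* 4.1. *Whatever $V$ and $T$ are, system* (5.1) *is Lipschitz stable at no point of $\operatorname{Graph}\partial f$.*

PROOF: Suppose that it is stable at $\overline w$. On a small open neighbourhood of $\overline w$ in $G$, the formula

$$\Gamma(w,t):=S\big((1-t)Tw+t\,T\overline w\big)$$

defines a Lipschitz homotopy from the inclusion to the constant $\overline w$. Since $G$ is homeomorphic to $X$, this neighbourhood has more than one point. This contradicts Theorem 4.1(iv). ∎
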